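# Almost Sure Convergence of $L^q$-Optimal Solutions to the Exponential Problem: A Sharp Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider continuous prices in an arbitrary filtration that admit an equivalent local martingale measure with density in $L^{q_0}$ for some $q_0>1$. Let $\Delta_m$ be the excess of the minimal Rényi divergence of order $2m/(2m-1)$ over the minimal entropy. If $\sum_m \Delta_m/(m\sqrt{\log m})<\infty$, then the optimal densities, wealth processes and portfolios for the utilities $-(1-x/2m)^{2m}$ converge almost surely to those for $-e^{-x}$. As a condition on $(\Delta_m)$, this test cannot be weakened. It holds whenever the minimal martingale measure exists and has a density in $L^r$, $r>1$. In that case the maximal loss of the exponential investor has tails $O(y^{-r})$ under the minimal entropy measure, and the exponent is sharp. The main tool is a maximal inequality of order $\sqrt{\log N}$ for the quadratic hedges of $N$ ordered claims.

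## Introduction

The exponential utility $-e^{-x}$ is the limit of the polynomials

$$u_{2m}(x)=-\Big(1-\frac{x}{2m}\Big)^{2m}.$$

The dual solution of the $2m$-th problem is the $q_m$-optimal martingale measure, where $q_m=2m/(2m-1)$. The dual solution of the exponential problem is the minimal entropy measure. An investor who substitutes the first problem for the second observes a single path of the market, and so needs to know whether the approximation converges on that path.

Convergence in mean is well studied. Grandits (1999) proved it for the dual solutions in discrete time with bounded prices. Grandits and Rheinländer (2002) proved it for continuous prices under a reverse Hölder inequality. Mania and Tevzadze (2003) and Santacroce (2005) used backward equations in a continuous filtration, again under a reverse Hölder inequality. Niethammer (2005, Theorem 5.2.4) carried the result over to the optimal terminal wealth, and Kohlmann and Niethammer (2007) carried it over to the portfolios. Nutz (2012) and Xing (2017) treat other approximating utilities, with convergence in probability or in mean.

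Much less is known about almost sure convergence. In Lévy models the question reduces to a finite-dimensional parameter, see Jeanblanc et al (2007). Niethammer (2005) obtains almost sure convergence when the terminal mean-variance trade-off is deterministic, so that all the optimal measures coincide. In her Section 5.2 she poses the general case as an open question.

We answer this question. Prices are continuous, the filtration is arbitrary, and some equivalent local martingale measure has a density in $L^{q_0}$, $q_0>1$. Taking minima over all local martingale densities $Z$, put

$$\Delta_m=\min_Z\frac{\log E Z^{q_m}}{q_m-1}-\min_Z E[Z\log Z].$$

The test is

$$\sum_{m}\frac{\Delta_m}{m\sqrt{\log m}}<\infty, \tag{T}$$

where the sum runs over all large $m$. We prove three statements.

1. Under (T), the density processes and the wealth processes converge uniformly in time, and the portfolios converge in $L^2(d\langle S\rangle)$, almost surely (Theorem 3.2.2).
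2. Suppose $\delta_m\downarrow0$ and the series (T) diverges for $(\delta_m)$. Then there is a market with one stock and a Brownian filtration in which $\Delta_m\le\delta_m+1/m$ and the densities converge in $L^1$, but the sequence of optimal terminal wealths is almost surely unbounded (Theorem 5.2.1).
3. (T) holds if the minimal martingale measure exists and has a density in $L^r$ for some $r>1$ (Theorem 4.2.1). This covers a continuous filtration with a reverse Hölder inequality, the setting in which the question was asked.

The factor $\sqrt{\log m}$ comes from a maximal inequality. If a bounded operator on $L^2$ is applied to the indicators of $N$ increasing events, the Rademacher–Menshov theorem bounds the maximum of the results by order $\log N$. Menshov's (1923) example shows that the discrete Hilbert transform attains this order. We show that the Galtchouk–Kunita–Watanabe projection onto a continuous martingale has order $\sqrt{\log N}$. Bounds of this order are known for one function and $N$ multipliers, see Grafakos et al (2006). Here there are $N$ functions and one operator, and the proof rests on a cubic identity.

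The third statement needs an estimate for the minimal entropy measure, because power moments of the minimal martingale measure do not pass to it. We show that an $r$-th moment turns into a tail bound $y^{-r}$ for the *logarithm* of the minimal entropy density (Theorem 4.1.2). Theorem 5.3.1 shows that this is optimal.

Chapter 1 fixes the model and collects known results. Chapter 2 proves the maximal inequality, and Chapter 3 derives the convergence theorem. Chapter 4 treats the minimal martingale measure. Chapter 5 contains the two examples.

## Chapter 1. Toolbox

In this chapter we describe the optimal solutions and recall the exponential estimates used later.

### 1.1 Market Model and Optimal Solutions

The space $(\Omega,\mathcal F,(\mathcal F_t)_{t\le T},P)$ satisfies the usual conditions, $\mathcal F_0$ is trivial and $\mathcal F=\mathcal F_T$. The discounted price $S$ is a continuous $\mathbb R^d$-valued semimartingale. We write $\theta\cdot S$ for stochastic integrals and $X^*=\sup_t|X_t|$. The absolutely continuous and the equivalent local martingale measures form the sets $\mathcal M_a$ and $\mathcal M_e$.

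**Assumption 1.1.1.** *For some $q_0>1$, a measure in $\mathcal M_e$ has a density in $L^{q_0}(P)$.*

This is a standing assumption, and we only consider $m$ with $q_m\le q_0$. For a positive density process $Z$ and a stopping time $\tau$, put

$$R_q(Z|\tau)=\frac1{q-1}\log E\Big[\Big(\frac{Z_T}{Z_\tau}\Big)^q\Big|\mathcal F_\tau\Big],\qquad R_1(Z|\tau)=E\Big[\frac{Z_T}{Z_\tau}\log\frac{Z_T}{Z_\tau}\Big|\mathcal F_\tau\Big].$$

By Jensen's inequality these quantities are non-negative and non-decreasing in $q$. For $\tau=0$ we write $R_q(Z_T)$, which makes sense for every density. Let $\rho(q)$ be the infimum of $R_q$ over $\mathcal M_a$. Then $\Delta_m=\rho(q_m)-\rho(1)$ is non-increasing in $m$.

The next theorem is known. For $q=1$ see Frittelli (2000), Grandits and Rheinländer (2002), and Kabanov and Stricker (2002). For $q>1$ see Delbaen and Schachermayer (1996) and Grandits and Krawczyk (1998), or Theorem 2.11 and Lemma 2.12 in Sabanis (2008).

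**Theorem 1.1.2.** *For $1\le q\le q_0$ the infimum $\rho(q)$ is attained by a unique measure $Q_q$, and $Q_q\in\mathcal M_e$. Let $Z^q$ be its density process. There is an $S$-integrable $\theta^q$ such that*

$$U^q=\rho(q)-\theta^q\cdot S-\tfrac{q-1}2\langle\theta^q\cdot S\rangle \tag{1.1}$$

*satisfies $U^q_T=\log Z^q_T$. Moreover, $U^1$ is a $Q_1$-martingale, and $e^{(q-1)U^q}$ is a $Q_q$-martingale for $q>1$.*

For an initial wealth $x<2m$, the optimal wealth and portfolio of the $2m$-th problem are

$$X^{(2m)}=2m-(2m-x)\exp\Big(\frac{U^{q_m}-\rho(q_m)}{2m-1}\Big),\qquad \vartheta^{(2m)}=\frac{2m-X^{(2m)}}{2m-1}\,\theta^{q_m}. \tag{1.2}$$

Here the optimization is over the $L^{2m}$-closure of the bounded gains; compare (5.7) in Niethammer (2005). The exponential problem has the optimal portfolio $\theta^1$ and the wealth $X^{\exp}=x+\theta^1\cdot S$.

**Lemma 1.1.3.** *The value process $V^q=U^q-\log Z^q$ satisfies $V^q_t=R_q(Z^q|t)\le R_q(Z|t)$ for every density process $Z$ from $\mathcal M_e$. In particular, $0\le V^1\le V^q\le V^{q'}$ for $1\le q\le q'\le q_0$.*

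*Proof.* The equality follows from Theorem 1.1.2 and Bayes' rule. On the event $\{R_q(Z|t)<V_t^q\}$, replace $Z^q_T$ by $Z^q_tZ_T/Z_t$. This gives a measure in $\mathcal M_e$ with smaller $R_q$, unless the event is null. Finally,

$$V^q_t\le R_q(Z^{q'}|t)\le R_{q'}(Z^{q'}|t)=V^{q'}_t,$$

and right-continuity gives the inequalities for all $t$ simultaneously. □

Comparisons of this kind are standard, see for instance Nutz (2012).

### 1.2 Exponential Estimates

Fix $Q\in\mathcal M_e$. In this section and in Chapters 2 and 3, expectations are taken under $Q$, and $C$ denotes universal constants.

For $f\in L^2(Q)$, let $\Gamma f$ be the stochastic integral with respect to $S$ in the Galtchouk–Kunita–Watanabe decomposition of $E[f|\mathcal F_t]$. It is a continuous martingale starting at zero. The map $\Gamma_T:f\mapsto(\Gamma f)_T$ is an orthogonal projection in $L^2(Q)$. For every stopping time $\sigma$,

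$$E\big[\langle\Gamma f\rangle_T-\langle\Gamma f\rangle_\sigma\,\big|\,\mathcal F_\sigma\big]\le \operatorname{Var}(f|\mathcal F_\sigma). \tag{1.3}$$

We use the norm $\|Y\|_e=\inf\{b>0:Ee^{|Y|/b}\le2\}$, for which $Q(|Y|>y)\le2e^{-y/\|Y\|_e}$. For a continuous adapted increasing process $A$ with $A_0=0$, put

$$\operatorname{pot}(A)=\sup_\sigma\big\|E[A_T-A_\sigma|\mathcal F_\sigma]\big\|_\infty .$$

**Lemma 1.2.1.** *Let $\operatorname{pot}(A)<\infty$, and let $G$ be a continuous local martingale with $G_0=0$. Then*

$$\|A_T\|_e\le2\operatorname{pot}(A),\qquad \|G^*\|_e\le C\operatorname{pot}(\langle G\rangle)^{1/2},\qquad \|(\Gamma A_T)^*\|_e\le C\operatorname{pot}(A).$$

*Proof.* The first bound follows from the energy inequality $E[(A_T-A_\sigma)^n|\mathcal F_\sigma]\le n!\operatorname{pot}(A)^n$. The second is the John–Nirenberg inequality combined with Doob's inequality. See Kazamaki (1994, Chapter 2) for both. By (1.3) and the energy inequality for $n=2$, we have $\operatorname{pot}(\langle\Gamma A_T\rangle)\le2\operatorname{pot}(A)^2$. This gives the third bound. □

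## Chapter 2. A Maximal Inequality for Ordered Claims

For claims $0\le f_k\le1$, Lemma 1.2.1 bounds $\max_{k\le N}(\Gamma f_k)^*$ by order $\log N$. In this chapter we improve this to $\sqrt{\log N}$ for ordered claims. The reason is that the square of a hedge has an unhedgeable part with exponential tails.

### 2.1 The Cubic Identity

**Lemma 2.1.1.** *Let $N\ge2$, $0=f_0\le f_1\le\dots\le f_N\le1$ and $G_k=\Gamma_Tf_k$. Then*

$$E\sum_{k=1}^NG_k^2\,(f_k-f_{k-1})\le C\log N\,\Big(Ef_N+\frac1N\Big).$$

*Proof.* Put

$$H_k=G_k^2+G_kG_{k-1}+G_{k-1}^2=\tfrac12\big(G_k^2+G_{k-1}^2+(G_k+G_{k-1})^2\big).$$

Then $H_k\ge G_k^2/2$ and $\sum_kH_k(G_k-G_{k-1})=G_N^3$. By (1.3) and Lemma 1.2.1 we have $\|G_k\|_e\le C$, so all moments exist. Put $Y_k=H_k-\Gamma_TH_k$. Since $\Gamma_T$ is self-adjoint,

$$E\sum_kH_k(f_k-f_{k-1})=EG_N^3+E\sum_kY_k(f_k-f_{k-1}). \tag{2.1}$$

We claim that $\|Y_k\|_e\le C$. Let $G=\Gamma f$ with $0\le f\le2$, so that $\operatorname{pot}(\langle G\rangle)\le1$. By Itô's formula, $G_T^2-\langle G\rangle_T=2(G\cdot G)_T$. This is the terminal value of a square-integrable stochastic integral with respect to $S$, so $\Gamma_T$ leaves it fixed. Hence

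$$G_T^2-\Gamma_T(G_T^2)=\langle G\rangle_T-\Gamma_T\langle G\rangle_T .$$

By Lemma 1.2.1 the right side has $\|\cdot\|_e$-norm at most $C$. Applying this to $f_k$, $f_{k-1}$ and $f_k+f_{k-1}$ proves the claim.

For $y>0$, the last term of (2.1) is at most

$$yEf_N+\sum_kE(|Y_k|-y)^+\le yEf_N+CNe^{-y/C}.$$

Since $EG_N^2\le Ef_N^2\le Ef_N$, we also have

$$EG_N^3\le yEf_N+E\big[|G_N|^3;|G_N|>y\big]\le yEf_N+Ce^{-y/C}.$$

Take $y$ to be a large multiple of $\log N$. □

### 2.2 The Maximal Inequality

**Theorem 2.2.1.** *Let $N\ge2$, and let $0\le f_1\le\dots\le f_N$ belong to $L^2(Q)$.*

1. *If $f_N\le1$, then $E\big[\max_k((\Gamma f_k)^*)^2\big]\le C\log N$.*
2. *For every $\delta>0$,*
$$Q\Big(\max_k(\Gamma f_k)^*>C\delta\sqrt{\log N}\Big)\le\frac{3Ef_N}\delta+\frac1N .$$

*Proof.* **Bounded claims.** Assume $f_N\le1$. Let $D_1,\dots,D_N$ be disjoint events of total probability $\pi$, and put $e_k=1_{D_1\cup\dots\cup D_k}$. Apply Lemma 2.1.1 to the families $(e_k)$ and $((f_k+e_k)/2)$. In both, the $k$-th increment is at least $\frac121_{D_k}$. Since $f_k=2\cdot\frac{f_k+e_k}2-e_k$, we obtain

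$$\sum_kE\big[(\Gamma_Tf_k)^2;D_k\big]\le C_1\log N\,\Big(Ef_N+\pi+\frac1N\Big). \tag{2.2}$$

Let $D_k$ be the event that $k$ is the first index maximizing $|\Gamma_Tf_k|$. Then (2.2) and Doob's inequality for the submartingale $\max_k|\Gamma f_k|$ give item 1.

Now put $y^2=2C_1\log N$, and intersect these events with $\{\max_k|\Gamma_Tf_k|\ge y\}$. Then (2.2) yields $2\pi\le Ef_N+\pi+1/N$. We apply this to the claims $E[f_k|\mathcal F_\sigma]$, where $\sigma$ is the first time $\max_k|\Gamma f_k|$ reaches $y$, or $T$ if there is none. The result is

$$Q\Big(\max_k(\Gamma f_k)^*\ge\sqrt{2C_1\log N}\Big)\le Ef_N+\frac1N. \tag{2.3}$$

**General claims.** We use the decomposition of Gundy (1968) in a form that preserves the order. We may assume $Ef_N\le\delta$. Let $M^k_t=E[f_k|\mathcal F_t]$ and $\tau=\inf\{t:M^N_t>\delta\}\wedge T$.

Let $K^k$ be the compensator of $O^k=(M^k_\tau-\delta)^+1_{[\tau,T]}$. Then $0\le K^1\le\dots\le K^N$ and $EK_T^N\le Ef_N$. At a predictable time $\sigma$,

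$$\Delta K^N_\sigma=E\big[(M^N_\sigma-\delta)^+1_{\{\tau=\sigma\}}\,\big|\,\mathcal F_{\sigma-}\big]\le M^N_{\sigma-}1_{\{\sigma\le\tau\}}\le\delta .$$

Put $\tau'=\inf\{t:K^N_t>\delta\}\wedge\tau$. By the inequalities of Doob and Markov, $Q(\tau'<T)\le2Ef_N/\delta$. The claims

$$\tilde f_k=(M^k-O^k+K^k)_{\tau'}=M^k_{\tau'}\wedge\delta+K^k_{\tau'}$$

are ordered, take values in $[0,3\delta]$, and satisfy $E\tilde f_N=Ef_N$.

The square-integrable martingale $O^k-K^k$ has finite variation, so it is orthogonal to the continuous process $S$. Therefore $\Gamma\tilde f_k=(\Gamma f_k)^{\tau'}$. Applying (2.3) to $\tilde f_k/(3\delta)$ gives item 2. □

## Chapter 3. Almost Sure Convergence to the Exponential Problem

In this chapter $Q=Q_1$ is the minimal entropy measure. We show that the difference between the $q$-optimal and the exponential gains is, to first order, the hedge of a claim that is monotone in $q$. If this claim has size $\delta$, the remainder has size $\delta^2$. Over $N$ values of $q$, the two parts then cost $\delta\sqrt{\log N}$ and $\delta^2\log N$, and these are small together.

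### 3.1 Linearization

For $1<q\le q_0$ define

$$g^q=(\theta^q-\theta^1)\cdot S,\qquad B^q=\tfrac12\langle g^q\rangle+\tfrac{q-1}2\langle\theta^q\cdot S\rangle,$$

$$F^q=1-e^{-(V^q-V^1)},\qquad A^q=(1-F^q_-)\cdot B^q .$$

By Lemma 1.1.3, $F^q$ takes values in $[0,1)$ and is non-decreasing in $q$. Also $F^q_0\le\rho(q)-\rho(1)$.

**Lemma 3.1.1.** *The process $F^q$ is a $Q$-supermartingale, and for every stopping time $\tau$,*

$$(g^q)^\tau=-\Gamma F^q_\tau-\Gamma A^q_\tau+(F^q_-\cdot g^q)^\tau . \tag{3.1}$$

*If $F^q\le\delta\le\frac12$ on $[0,\tau)$, then $\operatorname{pot}(\langle g^q\rangle^\tau)\le8e\delta^2$.*

*Proof.* We drop the index $q$. The $Q$-martingale $\Lambda=Z^q/Z^1$ is the density process of a local martingale measure. Hence $[\Lambda,S]$ is a continuous local martingale of finite variation, and it vanishes. By (1.1),

$$1-F=\Lambda\exp\Big(\rho(1)-\rho(q)+g+\tfrac{q-1}2\langle\theta^q\cdot S\rangle\Big).$$

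Integration by parts gives

$$F=F_0-(1-F_-)\cdot g-L-A, \tag{3.2}$$

where $L$ is a stochastic integral with respect to $\Lambda$ with a continuous integrand. In particular $[L,S]=0$.

Since $F$ is bounded, it is a supermartingale and $\operatorname{pot}(A)\le1$. Thus $A_T\in L^2$, and the two orthogonal local martingales in (3.2) are square-integrable. It follows that

$$\Gamma(F_\tau+A_\tau)=-\big((1-F_-)\cdot g\big)^\tau,$$

which is (3.1).

For the last assertion, apply Itô's formula to $\phi(F)$ with $\phi(y)=e^{-y/\delta}$. This function is convex and decreasing, so the contributions of $A$ and of the jumps are non-negative. The stochastic integral is a martingale because $\phi'$ is bounded on $[0,1]$. Therefore

$$1\ge E\Big[\frac12\int_{\sigma\wedge\tau}^\tau\phi''(F_-)(1-F_-)^2\,d\langle g\rangle\,\Big|\,\mathcal F_\sigma\Big]\ge\frac{E[\langle g\rangle_\tau-\langle g\rangle_{\sigma\wedge\tau}|\mathcal F_\sigma]}{8e\delta^2}.\qquad\square$$

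### 3.2 The Convergence Theorem

We write $g^m$, $F^m$, $A^m$ and $B^m$ for the processes with $q=q_m$.

**Proposition 3.2.1.** *Let $N\ge4$, $q_N\le q_0$ and $0<\delta\le\frac12$. There is an event of $Q$-probability at most $4\Delta_N/\delta+3/N$ outside which the following holds. If $\langle\theta^1\cdot S\rangle_T\le N\delta^2$, then for all $N\le m<N^2$,*

$$(F^m)^*\le\delta\qquad\text{and}\qquad (g^m)^*+B^m_T\le C\big(\delta\sqrt{\log N}+\delta^2\log N\big).$$

*Proof.* Let

$$\tau=\inf\{t:F^N_t>\delta\ \text{ or }\ \langle\theta^1\cdot S\rangle_t>N\delta^2\}\wedge T.$$

For $m\ge N$ we have $F^m\le F^N$. Lemma 3.1.1 therefore gives $\operatorname{pot}(\langle g^m\rangle^\tau)\le C\delta^2$. Further, $q_m-1\le1/N$ and

$$d\langle\theta^{q_m}\cdot S\rangle\le2\,d\langle g^m\rangle+2\,d\langle\theta^1\cdot S\rangle.$$

Hence

$$\operatorname{pot}((A^m)^\tau)\le\operatorname{pot}((B^m)^\tau)\le C\delta^2,\qquad \operatorname{pot}(\langle F^m_-\cdot g^m\rangle^\tau)\le C\delta^4 .$$

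By Lemma 1.2.1, the remainder

$$Y_m=B^m_\tau+(\Gamma A^m_\tau)^*+\big((F^m_-\cdot g^m)^\tau\big)^*$$

satisfies $\|Y_m\|_e\le C\delta^2$. Outside an event of probability $2N^2\cdot N^{-3}$, we thus have $Y_m\le3C\delta^2\log N$ for all $N\le m<N^2$.

The claims $F^m_\tau$, $N\le m<N^2$, are ordered, and the largest has expectation at most $\Delta_N$. By Theorem 2.2.1, outside an event of probability $3\Delta_N/\delta+1/N$, we have $(\Gamma F^m_\tau)^*\le C\delta\sqrt{\log N}$ for all these $m$.

Finally, $Q((F^N)^*>\delta)\le\Delta_N/\delta$ by the supermartingale inequality. Outside this event, $\langle\theta^1\cdot S\rangle_T\le N\delta^2$ implies $\tau=T$. The assertion now follows from (3.1). □

This leads to the main result.

**Theorem 3.2.2.** *Let $S$ be continuous, and let Assumption 1.1.1 and (T) hold. Then, for every initial wealth $x$, $P$-almost surely as $m\to\infty$,*

$$\sup_{t\le T}\Big|\frac{Z^{q_m}_t}{Z^1_t}-1\Big|\to0,\qquad \sup_{t\le T}\big|X^{(2m)}_t-X_t^{\exp}\big|\to0,\qquad \big\langle(\vartheta^{(2m)}-\theta^1)\cdot S\big\rangle_T\to0 .$$

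*Proof.* Put $N_j=2^{2^j}$, so that $N_{j+1}=N_j^2$. The sum of $1/(m\sqrt{\log m})$ over $N_{j-1}<m\le N_j$ is comparable to $\sqrt{\log N_j}$. Since $\Delta_m$ is non-increasing, (T) gives

$$\sum_j\Delta_{N_j}\sqrt{\log N_j}<\infty.$$

Fix $\eta\in(0,\frac12]$, and apply Proposition 3.2.1 with $N=N_j$ and $\delta=\eta/\sqrt{\log N_j}$. The exceptional probabilities are summable, and $N\delta^2\to\infty$. By the Borel–Cantelli lemma, almost surely

$$(F^m)^*\to0\qquad\text{and}\qquad\limsup_m\big((g^m)^*+B^m_T\big)\le C\eta.$$

As $\eta$ is arbitrary, the upper limit is zero. This also holds under $P$, because $Q\sim P$.

By (1.1), $|U^{q_m}-U^1|\le\Delta_m+(g^m)^*+B_T^m$. So $U^{q_m}\to U^1$ and $V^{q_m}\to V^1$ uniformly in time, and this gives the first assertion. Almost every path of $U^1$ is bounded, so (1.2) yields

$$X^{(2m)}\to x+\rho(1)-U^1=X^{\exp}$$

uniformly. The factor in front of $\theta^{q_m}$ in (1.2) then tends to $1$ uniformly. Together with $\langle g^m\rangle_T\le2B^m_T\to0$, this gives the last assertion. □

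## Chapter 4. Minimal Martingale Measure and Minimal Entropy Measure

We now derive (T) from a condition on the market price of risk. Write $S=S_0+M+\int d\langle M\rangle\lambda$, where $M$ is a continuous local $P$-martingale, and put $\hat Z=\mathcal E(-\lambda\cdot M)$. In this chapter $E$ is again the expectation under $P$. We abbreviate $Q=Q_1$, $Z=Z^1$, $U=U^1$ and $\bar U=\sup_tU_t$.

### 4.1 The Tail of the Minimal Entropy Density

**Assumption 4.1.1.** *$\hat Z$ is a martingale, and $E\hat Z_T^{\,r}<\infty$ for some $r>1$.*

This implies Assumption 1.1.1 with $q_0=r$. Note that $\bar U-\rho(1)$ is the maximal loss of the exponential investor, and that $\log Z\le U$.

**Theorem 4.1.2.** *Under Assumption 4.1.1, we have $Q(\bar U\ge y)\le Cy^{-r}$ for $y\ge1$, where $C$ depends only on $r$ and $E\hat Z_T^{\,r}$. In particular, $E[Z_T(\log^+Z_T)^s]<\infty$ for all $0<s<r$.*

The proof reverses Doob's inequality, in the spirit of Gehring's (1973) lemma.

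*Proof.* Let $Y_t=E[\hat Z_T^{\,r}|\mathcal F_t]$. Both $Y/Z$ and $1/\hat Z=\mathcal E(\lambda\cdot S)$ are positive $Q$-supermartingales. By the maximal inequality,

$$\eta=\sup_t\log(Y_t/Z_t)+r\sup_t\log(1/\hat Z_t)\ge0$$

has exponential tails under $Q$. For $1\le q\le r$ and every stopping time $\tau$,

$$R_q(\hat Z|\tau)\le\frac{\log(Y_\tau/\hat Z_\tau^{\,r})}{r-1}\le\frac{\log Z_\tau+\eta}{r-1}. \tag{4.1}$$

Lemma 1.1.3 now gives $U=\log Z+V^1\le(r\log Z+\eta)/(r-1)$. Since $U_T=\log Z_T$, we conclude that

$$\Big(1-\frac1r\Big)\bar U\le U_T+\zeta,\qquad \zeta=\log\frac{Z^*}{Z_T}+\frac\eta r . \tag{4.2}$$

By Doob's $L\log L$ inequality, $E_Q[Z^*/Z_T]=EZ^*<\infty$. So $\zeta\ge0$ has exponential tails under $Q$ as well. All these bounds depend only on $r$ and $E\hat Z_T^{\,r}$, because $\rho(1)\le R_r(\hat Z_T)$.

Put $u(y)=Q(\bar U\ge y)$ and $I(y)=E_Q(\bar U-y)^+$. By (4.2), $I$ is finite, and $I'=-u$ almost everywhere. Let $y\ge1+\rho(1)$. Stopping the continuous martingale $U$ at level $y$ and using (4.2), we obtain

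$$yu(y)=E_Q[U_T;\bar U\ge y]\ge\Big(1-\frac1r\Big)\big(yu(y)+I(y)\big)-E_Q[\zeta;\bar U\ge y].$$

The last expectation is at most $\sqrt y\,u(y)+y^{-r}E_Q\zeta^{2r+1}$. Therefore

$$(r-1)I(y)+(y+r\sqrt y)\,I'(y)\le Cy^{-r}.$$

The function $h(y)=(\sqrt y+r)^{2(r-1)}$ satisfies $h'/h=(r-1)/(y+r\sqrt y)$. Hence $(hI)'\le Cy^{-2}$, so $hI$ is bounded and $I(y)\le Cy^{1-r}$. The theorem follows from $u(y)\le2I(y/2)/y$. □

### 4.2 Verification of the Test

**Theorem 4.2.1.** *Under Assumption 4.1.1, as $\varepsilon\downarrow0$,*

$$\rho(1+\varepsilon)-\rho(1)=\begin{cases}O(\varepsilon^{r-1}),&1<r<2,\\ O(\varepsilon\log(1/\varepsilon)),&r=2,\\ O(\varepsilon),&r>2.\end{cases}$$

*In particular (T) holds, and so do all conclusions of Theorem 3.2.2.*

*Proof.* Let $q=1+\varepsilon\le r$ and $y=1/\varepsilon>1+\rho(1)$. Put $\tau=\inf\{t:U_t\ge y\}\wedge T$. The density $Z_\tau\hat Z_T/\hat Z_\tau$ defines a measure in $\mathcal M_e$, so

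$$e^{\varepsilon\rho(q)}\le E_Q\exp\big(\varepsilon\log Z_\tau+\varepsilon R_q(\hat Z|\tau)\big).$$

On $\{\tau=T\}$ the exponent equals $\varepsilon U_\tau$. On $\{\tau<T\}$ we use (4.1) and $\log Z_\tau\le y$. This gives

$$1+\varepsilon\rho(q)\le E_Qe^{\varepsilon U_\tau}+E_Q\big[e^{(r+\varepsilon\eta)/(r-1)};\bar U\ge y\big].$$

In the second term, the part on $\{\eta\le y\}$ is $O(\varepsilon^r)$ by Theorem 4.1.2. The part on $\{\eta>y\}$ is exponentially small in $y$.

For the first term, use $e^z\le1+z+z^2$ for $z\le1$, together with

$$E_QU_\tau=\rho(1),\qquad U_\tau^2\le(\bar U\wedge y)^2+(\log^-Z_T)^2,\qquad E_Q(\log^-Z_T)^2\le1.$$

Altogether,

$$\rho(q)-\rho(1)\le\varepsilon+\varepsilon E_Q(\bar U\wedge y)^2+O(\varepsilon^{r-1}).$$

Theorem 4.1.2 gives the three rates. □

**Remark 4.2.2.** Assumption 1.2.4 in Niethammer (2005) requires that all local martingales be continuous and that some equivalent martingale density $\mathcal E(-\lambda\cdot M+L)$, with $L\perp M$, satisfy a reverse Hölder inequality. Then $-\lambda\cdot M+L$ is in BMO, and hence so is $\lambda\cdot M$. It follows that $\hat Z$ is a martingale satisfying a reverse Hölder inequality for some $r>1$; see Kazamaki (1994, Theorems 2.3, 3.1 and 3.4). So Assumption 4.1.1 holds, and convergence is almost sure in that setting.

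## Chapter 5. Two Examples in a Brownian Filtration

We show that the test (T) and the exponent in Theorem 4.1.2 are optimal. Both examples are built from coin tosses, some of which can be hedged.

### 5.1 Coin Markets

Let $(S,W)$ be a planar Brownian motion under a measure $\hat Q$, with its augmented filtration. Let $0=t_0<t_1<\dots\uparrow T$. The $i$-th coin records whether an increment over $[t_{i-1},t_i]$ exceeds a threshold. We call the coin *traded* if it uses the increment of $S$, and *untraded* if it uses that of $W$. The type and the threshold may depend on earlier coins.

The measure $P$ arises from $\hat Q$ by changing the conditional probabilities of some traded coins. Let $z_i$ be the ratio of the conditional probabilities of the observed $i$-th outcome under $\hat Q$ and under $P$. Then $d\hat Q/dP=z_1\cdots z_i$ on $\mathcal F_{t_i}$.

In both examples $P\sim\hat Q$ on $\mathcal F_T$. The density process of $P$ with respect to $\hat Q$ is then a positive stochastic integral with respect to $S$, so $\hat Q$ is the minimal martingale measure. We use two further facts.

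- Changing the conditional probabilities of untraded coins under $\hat Q$ leaves $S$ a martingale.
- Under every absolutely continuous local martingale measure, $S$ is a Brownian motion in the filtration, by Lévy's theorem. Traded coins therefore have the same conditional probabilities as under $\hat Q$.

Fix $q\ge1$ and a number $k$ of coins. Put $V_k=0$ and $Z_0=1$, and write $\hat E_{i}$ for the conditional $\hat Q$-expectation given $\mathcal F_{t_i}$. Define

$$\begin{aligned}&\text{untraded coin:}&V_{i-1}&=-\log\hat E_{i-1}e^{-V_i},&Z_i/Z_{i-1}&=e^{V_{i-1}-V_i},\\ &\text{traded coin:}&V_{i-1}&=\tfrac1{q-1}\log\hat E_{i-1}(z_ie^{V_i})^{q-1},&Z_i/Z_{i-1}&=z_i.\end{aligned} \tag{5.1}$$

For $q=1$, the second rule means $V_{i-1}=\hat E_{i-1}[V_i+\log z_i]$.

**Lemma 5.1.1.** *The density $Z_k$ minimizes $R_q$ among local martingale densities on $[0,t_k]$, and $R_q(Z_k)=V_0$.*

*Proof.* By the first fact, $Z_k$ is a martingale density. The sequence $\log Z_i+V_i$ does not move at untraded coins. By the second fact and (5.1), every local martingale density $Z'$ therefore satisfies

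$$E[Z'Z_k^{q-1}]=e^{(q-1)V_0}\quad(q>1),\qquad E[Z'\log Z_k]=V_0\quad(q=1).$$

Taking $Z'=Z_k$ gives the value. Hölder's inequality for $q>1$, and $E[Z'\log(Z'/Z_k)]\ge0$ for $q=1$, give $R_q(Z')\ge V_0$. □

### 5.2 Optimality of the Test

**Theorem 5.2.1.** *Let $\delta_m\downarrow0$ and $\sum_{m\ge2}\delta_m/(m\sqrt{\log m})=\infty$. There is a coin market satisfying Assumption 1.1.1 with $q_0=2$ in which $\Delta_m\le\delta_m+1/m$ for all $m$ and $Z^{q_m}_T\to Z_T^1$ in $L^1(P)$, but almost surely*

$$\liminf_mZ_T^{q_m}=0<Z^1_T\qquad\text{and}\qquad\limsup_mX^{(2m)}_T=+\infty .$$

*Proof.* **Parameters.** For $j\ge1$ let $n_j=2^j$, $N_j=4^{n_j}$ and $d_j=\delta_{2N_j}$. Grouping the series between the points $2N_j$ shows that $\sum_jd_j\sqrt{n_j}=\infty$. Since $d_j=\sum_{i\ge j}(d_i-d_{i+1})$ and $\sqrt{n_j}$ grows geometrically, the numbers

$$w_j=\min\big\{\tfrac12,\ (d_j-d_{j+1})\sqrt{n_j}\big\}$$

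also have infinite sum. Choose $1\le\kappa_j\uparrow\infty$ with $\sum_jw_j/\kappa_j=\infty$. Put $\pi_j=w_j/\kappa_j$ and $a_j=\kappa_j/\sqrt{n_j}$. Then

$$\sum_j\pi_j=\infty,\qquad \pi_ja_j\le d_j-d_{j+1}. \tag{5.2}$$

**One block.** The market consists of independent consecutive blocks. We describe block $j$ and omit its index. It has four parts.

1. An untraded coin activates the block with probability $\pi$. If the block is not activated, nothing more happens in it.
2. Fair coins $c_1,\dots,c_{2n}\in\{0,1\}$ are tossed, untraded for odd and traded for even indices. They are fair under both $P$ and $\hat Q$. They select the index $\mu=N+1+\sum_ic_i2^{2n-i}\in(N,2N]$.
3. An untraded coin succeeds with probability $1-e^{-a}$.
4. On success, a traded coin is tossed. Its rare outcome has $P$-probability $L^{-s}$ and $\hat Q$-probability $L^{1-s}$, where $s=(q_\mu+q_{\mu+1})/2$ and $L$ is large.

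The purpose of part 4 is to be prohibitively costly in the $2m$-th dual problem for $m\le\mu$, and almost free for $m>\mu$. Its divergence $r_q$ of order $q>1$ is given by

$$e^{(q-1)r_q}=L^{q-s}+(1-L^{1-s})^q(1-L^{-s})^{1-q}.$$

As $L\to\infty$, we have $r_{q_\mu}\to\infty$ and $r_{q_{\mu+1}}\to0$. Also $r_q$ is non-decreasing in $q\ge1$.

Apply (5.1) to the block alone. The value at the end of part 2 is

$$-\log\big(e^{-a}+(1-e^{-a})e^{-r_q}\big)\in[0,\,a\wedge r_q].$$

Put $\eta=2^{-j}/(2n+2)$, and take $L$ so large that the following holds for every $\mu$:

- for $q\ge q_\mu$, this value is at least $a-\eta$;
- for $1\le q\le q_{\mu+1}$, we have $r_q\le\eta$.

Let $Z^q_{(j)}$ and $\rho_j(q)$ be the optimal density and the value of the block, and let $\hat Z_{(j)}$ be its factor in $d\hat Q/dP$. In parts 1 and 2 both rules in (5.1) are means. The untraded mean is at most the arithmetic mean, and the traded mean is at least the arithmetic mean. Hence

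$$\rho_j(q)\le\pi a\qquad(q\ge1). \tag{5.3}$$

For $1\le q\le q':=q_{2N+1}$, all values in the block lie in $[0,\eta]$. There are $n+2$ untraded coins, so

$$\big|\log(Z^q_{(j)}/\hat Z_{(j)})\big|\le2^{-j}\qquad(1\le q\le q'). \tag{5.4}$$

As $L\to\infty$, the left side of (5.4) tends to zero uniformly, and $\hat Z_{(j)}\to1$ in $L^{p}(P)$ for some $p>q'$. Writing $\xi=Z^1_{(j)}$, we may therefore also require

$$E\big[(\xi+\xi^{q'})\log^2\xi\big]\le2^{-j}.$$

Taylor's formula for $q\mapsto E\xi^q$ then gives

$$\rho_j(q_m)-\rho_j(1)\le R_{q_m}(\xi)-R_1(\xi)\le2^{-j}(q_m-1)\le\frac{2^{-j}}m\qquad(m>2N). \tag{5.5}$$

**The whole market.** The entropy of $\hat Z_{(j)}$ is at most $2^{-j}$. By Kakutani's theorem on product measures, $P\sim\hat Q$.

Let $1\le q\le2$. By (5.2) and (5.3), the partial products of the $Z^q_{(j)}$ have bounded entropy. Again by Kakutani's theorem, they converge in $L^1$ to the density of a measure in $\mathcal M_e$. By Fatou's lemma, its divergence of order $q$ is at most $\sum_j\rho_j(q)$.

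The recursion (5.1) is additive over independent blocks. So Lemma 5.1.1 gives $\rho(q)\ge\sum_{j\le J}\rho_j(q)$ for every $J$. It follows that

$$Z^q_T=\prod_jZ^q_{(j)},\qquad\rho(q)=\sum_j\rho_j(q).$$

Use (5.2) and (5.3) for the blocks with $2N_j\ge m$, and (5.5) for the others. This yields $\Delta_m\le\delta_m+1/m$. By Csiszár (1975, Theorem 2.2), the entropy of $Q_{q_m}$ relative to $Q_1$ is at most $R_1(Z_T^{q_m})-\rho(1)\le\Delta_m$. Pinsker's inequality gives the convergence in $L^1$.

**The density at the selected index.** Consider an activated block, and take $q=q_\mu$ for the index $\mu$ that its own coins select. Let $V_0,\dots,V_{2n}$ be the values of the block along the observed path in part 2. Let $b_i$ be the value that the opposite outcome of $c_i$ would have given.

If $c_i=0$, the opposite outcome leads only to indices larger than $\mu$. If $c_i=1$, it leads only to smaller ones. Hence

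$$|b_i-a(1-c_i)|\le\eta,\qquad V_0-V_{2n}\le\eta .$$

Comparison with the arithmetic mean gives

$$V_{i-1}-V_i\le b_i-V_{i-1}\quad(i\text{ odd}),\qquad V_{i-1}-V_i\ge b_i-V_{i-1}\quad(i\text{ even}).$$

By (5.1), part 2 contributes $\Sigma=\sum_{i\text{ odd}}(V_{i-1}-V_i)$ to the logarithm of the density. The corresponding sum over even $i$ equals $V_0-V_{2n}-\Sigma$. Subtracting the even inequalities from the odd ones, we find

$$2\Sigma-(V_0-V_{2n})\le\sum_{i\text{ odd}}b_i-\sum_{i\text{ even}}b_i-\Sigma .$$

Thus

$$3\Sigma\le a\sum_{i=1}^n(c_{2i}-c_{2i-1})+1. \tag{5.6}$$

Let $E_j$ be the event that block $j$ is activated and the sum in (5.6) is at most $-\sqrt{n_j}$. On $E_j$ we have $3\Sigma\le1-\kappa_j$. The events $E_j$ are independent. By the central limit theorem, $P(E_j)\ge c\pi_j$ for some $c>0$ and all large $j$. By (5.2), infinitely many of them occur almost surely.

Given $J$, take the first $j\ge J$ for which $E_j$ occurs. Let $\sigma$ be the time at which part 2 of that block ends, and let $\mu$ be the selected index, which is $\mathcal F_\sigma$-measurable. The earlier blocks satisfy (5.4) with $q=q_\mu$. The activation coin contributes a factor of at most $1$. Hence

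$$\inf_{m>N_J}Z^{q_m}_T\le Z_T^{q_\mu}\le e\,\hat Z^*\,e^{(1-\kappa_J)/3}\;\frac{Z_T^{q_\mu}}{Z_\sigma^{q_\mu}} .$$

The last ratio has expectation one, so the right side tends to zero in probability as $J\to\infty$. The left side is non-decreasing in $J$, so it vanishes almost surely. Thus $\liminf_mZ_T^{q_m}=0$.

Finally, for every $y>0$, formula (1.2) gives $X^{(2m)}_T\ge2m-(2m-x)e^{-y/(2m-1)}$ infinitely often. This bound tends to $x+y$. □

### 5.3 Optimality of the Tail Estimate

**Theorem 5.3.1.**

1. *For every $r>1$ there is a coin market with $E\hat Z_T^{\,r}<\infty$ in which $Q_1(\log Z^1_T\ge y)\ge cy^{-r}$ for some $c>0$ and all $y\ge1$.*
2. *There is a coin market in which $\hat Z_T$ has all positive moments, but $E(Z^1_T)^{1+\varepsilon}=\infty$ for every $\varepsilon>0$.*

*Proof.* Let $1\le v_n\uparrow\infty$ be a sequence with $v_n=O(n)$. Put

$$\beta_n=(n+1)^{-2},\qquad \ell_n=\sum_{k\le n}\log(2-2\beta_k),\qquad u_n=\ell_n+v_n,\qquad y_n=v_n+\log\frac{1-\beta_n}{\beta_n}.$$

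Then $\ell_n=n\log2+O(1)$. Define $\gamma_n\in(0,1)$ and $\alpha_n\in(0,\frac12)$ by

$$u_n=\gamma_n\ell_n+(1-\gamma_n)u_{n+1},\qquad(1-2\alpha_n)\log\frac{1-\alpha_n}{\alpha_n}=y_n .$$

Since $2\alpha\log(1/\alpha)<1$, we have $\log\frac{1-\alpha_n}{\alpha_n}\le y_n+1$. From $1-\gamma_k=v_k/(v_{k+1}+\ell_{k+1}-\ell_k)$ we get

$$\frac{v_1}{v_n}\exp\Big(-\sum_{k\le n}\frac{\log2}{v_k}\Big)\le\prod_{k<n}(1-\gamma_k)\le\frac{v_1}{v_n}. \tag{5.7}$$

**The market.** It is a game in stages. Stage $n$ begins with a fair untraded coin, which is followed by a traded coin.

- If the untraded coin fails, the traded coin has probabilities $(1-\alpha_n,\alpha_n)$ under $\hat Q$ and $(\alpha_n,1-\alpha_n)$ under $P$. The game then ends.
- Otherwise, the traded coin ends the game with probability $\gamma_n$ under both measures.

The number $\nu$ of stages satisfies $P(\nu\ge n)=\hat Q(\nu\ge n)\le2^{1-n}$. Thus $P\sim\hat Q$, and for $s>1$,

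$$E\hat Z_T^{\,s}\le1+\sum_n2^{-n}e^{(s-1)(y_n+1)}. \tag{5.8}$$

**The minimal entropy measure.** Obtain $Q$ from $\hat Q$ by changing the failure probability at stage $n$ to $\beta_n$. By (5.7), the game ends $Q$-almost surely, so $Q\in\mathcal M_e$. Its density $Z$ with respect to $P$ satisfies

- $\log Z=\ell_n$ if the game ends at stage $n$ without a failure;
- $\log Z=u_n-y_n+\log\hat Z_T$ after a failure at stage $n$.

In the second case, $\log\hat Z_T$ has conditional $\hat Q$-mean $y_n$. Traded coins have their $\hat Q$-probabilities under every $Q'\in\mathcal M_a$. Induction on $n$ therefore gives

$$E_{Q'}[\log Z;\nu<n]+u_nQ'(\nu\ge n)=u_1 .$$

Taking $Q'=Q$ shows that $R_1(Z)\le u_1$.

Now let $Q'$ have finite entropy. Then $E_{Q'}\nu<\infty$, because $\nu$ has an exponential moment under $P$. Since $|\log Z|=O(\nu)$ and $u_n=O(n)$, we may let $n\to\infty$ and obtain $E_{Q'}\log Z=u_1$. So the entropy of $Q'$ is at least $u_1$. This proves $Q=Q_1$.

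**The tails.** Since $\prod_k(1-\beta_k)=\frac12$, we have

$$Q_1(\log Z\ge\ell_n)\ge\tfrac12\prod_{k<n}(1-\gamma_k). \tag{5.9}$$

For item 1, take $v_n=(n\log2-2r\log n)/(r-1)$ for large $n$, and constant before that. For $s=r$, the terms of (5.8) are $O(n^{-2})$. Moreover,

$$\sum_{k\le n}\frac{\log2}{v_k}=(r-1)\log n+O(1).$$

By (5.7), the right side of (5.9) is at least $cn^{-r}$.

For item 2, take $v_n=\sqrt n$. Then (5.8) is finite for every $s$, and the right side of (5.9) is at least $e^{-C\sqrt n}$. Hence

$$EZ^{1+\varepsilon}=E_{Q_1}Z^\varepsilon\ge e^{\varepsilon\ell_n-C\sqrt n}\to\infty.\qquad\square$$

## Summary and Conclusion

For continuous prices under Assumption 1.1.1, Chapters 2 to 4 establish the implications

$$\hat Z\text{ is a martingale with }\hat Z_T\in L^r,\ r>1\quad\Longrightarrow\quad\text{(T)}\quad\Longrightarrow\quad\text{almost sure convergence}.$$

The convergence holds for the dual solutions, the wealth processes and the portfolios. No reverse Hölder inequality and no continuity of the filtration are needed.

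Chapter 5 shows that the test is exact in the following sense. Let $\delta_m\downarrow0$ with $\delta_m\ge1/m$. Almost sure convergence holds in every such market with $\Delta_m=O(\delta_m)$ if and only if $\sum_m\delta_m/(m\sqrt{\log m})<\infty$. For example, the rate $(\log m)^{-1/2-\varepsilon}$ suffices, and the rate $(\log m)^{-1/2}$ does not.

We do not claim that (T) is necessary in each individual market. Prices with jumps and contingent claims are not treated here.

## Bibliography

Csiszár, I. (1975), I-Divergence Geometry of Probability Distributions and Minimization Problems, Ann. Probab. 3, pp. 146–158.

Delbaen, F. and Schachermayer, W. (1996), The Variance-Optimal Martingale Measure for Continuous Processes, Bernoulli 2, pp. 81–105.

Frittelli, M. (2000), The Minimal Entropy Martingale Measure and the Valuation Problem in Incomplete Markets, Math. Finance 10, pp. 39–52.

Gehring, F. W. (1973), The $L^p$-Integrability of the Partial Derivatives of a Quasiconformal Mapping, Acta Math. 130, pp. 265–277.

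Grafakos, L., Honzík, P. and Seeger, A. (2006), On Maximal Functions for Mikhlin–Hörmander Multipliers, Adv. Math. 204, pp. 363–378.

Grandits, P. (1999), The p-Optimal Martingale Measure and its Asymptotic Relation with the Minimal-Entropy Martingale Measure, Bernoulli 5, pp. 225–247.

Grandits, P. and Krawczyk, L. (1998), Closedness of Some Spaces of Stochastic Integrals, Séminaire de Probabilités XXXII, pp. 73–85.

Grandits, P. and Rheinländer, T. (2002), On the Minimal Entropy Martingale Measure, Ann. Probab. 30, pp. 1003–1038.

Gundy, R. F. (1968), A Decomposition for $L^1$-Bounded Martingales, Ann. Math. Statist. 39, pp. 134–138.

Jeanblanc, M., Klöppel, S. and Miyahara, Y. (2007), Minimal $f^q$-Martingale Measures for Exponential Lévy Processes, Ann. Appl. Probab. 17, pp. 1615–1638.

Kabanov, Y. M. and Stricker, C. (2002), On the Optimal Portfolio for the Exponential Utility Maximization: Remarks to the Six-Author Paper, Math. Finance 12, pp. 125–134.

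Kazamaki, N. (1994), Continuous Exponential Martingales and BMO, Lecture Notes in Mathematics 1579, Springer.

Kohlmann, M. and Niethammer, C. R. (2007), On Convergence to the Exponential Utility Problem, Stochastic Process. Appl. 117, pp. 1813–1834.

Mania, M. and Tevzadze, R. (2003), A Unified Characterization of q-Optimal and Minimal Entropy Martingale Measures by Semimartingale Backward Equations, Georgian Math. J. 10, pp. 289–310.

Menshov, D. (1923), Sur les séries de fonctions orthogonales, Fund. Math. 4, pp. 82–105.

Niethammer, C. R. (2005), Relation between $L^q$-Optimality, Exponential Control, and Entropy in Risk Management, Diplomarbeit, Universität Konstanz.

Nutz, M. (2012), Risk Aversion Asymptotics for Power Utility Maximization, Probab. Theory Related Fields 152, pp. 703–749.

Sabanis, S. (2008), Necessary and Sufficient Conditions for the Existence of the q-Optimal Measure, arXiv:0808.3751.

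Santacroce, M. (2005), On the Convergence of the p-Optimal Martingale Measures to the Minimal Entropy Martingale Measure, Stoch. Anal. Appl. 23, pp. 31–54.

Xing, H. (2017), Stability of the Exponential Utility Maximization Problem with Respect to Preferences, Math. Finance 27, pp. 38–67.
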